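# Distributed Density Feedback for Large-Scale Systems Without Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which density feedback laws a swarm can implement when the communication of each agent does not grow with the population $N$. We consider fully actuated agents on a torus, with known, nondegenerate diffusive dynamics and no physical interaction. They share a clock and learn about each other only through random gossip between neighbors. Feedback laws are weakly continuous and act with a delay of one sampling period. For a fixed communication range and a time-invariant law, we prove that the centralized closed-loop density and flux can be reproduced as $N\to\infty$, with bounded inputs and a bounded gossip rate, if and only if the law is analytic in the density. The mean-square error on test functions is then $O(1/N)$, although no agent can estimate the density consistently. The construction also covers uniformly analytic time-varying laws, and ranges down to a constant multiple of the connectivity radius. Its error is uniform in time when the centralized loop is incrementally exponentially stable.

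## I. Introduction

Many control laws for large swarms assign a velocity field as a function of the density of the whole population [3], [5]. Such a law is designed on a mean-field model, but it has to be executed by finitely many agents that talk only to their neighbors. It is therefore important to know how much communication is needed to obtain the closed loop that was designed.

The usual approach gives every agent an estimate of the global density. Zheng and Lin [1] combined a Kalman filter for the Fokker–Planck equation with dynamic average consensus, and proposed fully distributed mean-field feedback as the next goal. Their filter was developed further in [2], and an interconnection of density filtering and control was analyzed in [4]. Related consensus-based controllers are reviewed in [6]. These guarantees bound the error in terms of estimation or consensus errors. They do not show that it vanishes when the communication per agent stays bounded. In [7], this architecture is described as certainty equivalence, and the general theory of communicating controllers is left open. Finite-population stabilization of physically interacting agents is proved in [8], where a central unit broadcasts empirical moments.

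A different line of work produces exact outputs from few samples. A Bernoulli factory turns coins of unknown bias $z$ into a coin of bias $f(z)$ [10]. Nacu and Peres [11] showed that exponential tails for the number of coins correspond to analyticity of $f$, which is the closest precedent for our criterion. Factories are connected with branching genealogies in [12], and with randomized truncation of series [14] in [13]. Random batch methods [15] also use few samples, but incur a time-step error. All these methods assume access to representative samples. A moving agent meets a spatially biased set of agents, the number it meets depends on the unknown density, and its own input changes whom it meets.

We show that these obstacles can be removed, and that an estimate of the density is unnecessary. For the model of Section III, our contributions are the following.

1. Every analytic law has a distributed implementation with mean-square error $O(1/N)$, at a gossip rate independent of $N$ and of the horizon. The mean degree of the network need only exceed a constant times $\log N$. The inputs exceed the centralized bound by an arbitrarily small amount.
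2. For a fixed range and a time-invariant law, analyticity is also necessary, whatever the agents compute or transmit. Some infinitely differentiable laws cannot be implemented at any bounded rate.
3. For a fixed range and an analytic law that depends on a binned density, a bounded expected number of bits per agent and period suffices.

Section II collects preliminaries, and Section III states the problem and its answer. Section IV studies the centralized loop. Section V constructs and analyzes the protocol, and Section VI proves the converse. Examples and conclusions are given in Sections VII and VIII.

## II. Preliminaries

Let $\Omega=\mathbb R^n/\mathbb Z^n$, and fix a period $H>0$. For a compact metric space $K$, let $\mathcal P(K)$ be the set of Borel probability measures on $K$. The symbol $\|\cdot\|$ denotes the total variation norm of a measure or the supremum norm of a function, and $\langle f,\mu\rangle=\int f\,d\mu$. Positive constants $c,C$ may change from line to line and never depend on $N$.

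### A. Fokker–Planck equations with bounded drift

Consider the controlled diffusion on $\Omega$
$$dX_t=\big(a(X_t,t)+u_t\big)dt+\sigma(X_t,t)\,dB_t. \tag{1}$$
The following assumption is in force throughout.

**Assumption 1.** The field $a$ and the $n\times n$ matrix $\sigma$ are bounded together with all their derivatives, and $\sigma\sigma^\top$ is uniformly positive definite.

Let $q(x,t;y,s)$ be the transition density for $u=0$. The Fokker–Planck equation with initial measure $\nu$ and control flux $J$ has the mild form
$$\rho(x,t)=\int q(x,t;y,s)\,\nu(dy)+\int_s^t\!\!\int\nabla_yq(x,t;y,\tau)\cdot J(y,\tau)\,dy\,d\tau. \tag{2}$$
As in [18], we exploit the fact that (2) is affine in the pair $(\rho,J)$.

**Lemma 1.** The following hold for $s\le t\le s+2H$, with constants independent of $s$.

(i) For a bounded measurable complex field $b$ and a complex measure $\nu$, equation (2) with $J=b\rho$ has a unique solution $S_b(t,s)\nu$ that is bounded in $L^1$. It conserves mass and is jointly weakly continuous in $(t,\nu)$ on bounded sets. It is entire in $(b,\nu)$ and bounded on bounded sets, on which
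$$\|S_b(t,s)\nu-S_{b'}(t,s)\nu'\|_{L^1}\le C\|\nu-\nu'\|+C\int_s^t\frac{\|(b-b')(\cdot,\tau)\|}{\sqrt{t-\tau}}\,d\tau. \tag{3}$$
If $\nu\in C(\Omega)$, then $b\mapsto S_b(\cdot,s)\nu$ is entire into $C(\Omega\times[s,s+2H])$, with norm at most $C(\|b\|)\|\nu\|_\infty$.

(ii) If $b$ is real and $|b|\le U$, then $S_b$ is the transition operator of (1) with $u_t=b(X_t,t)$. Moreover, $c_U\le S_b(t,s)\delta_y\le C_U$ for $t-s\ge H/2$, where $c_U>0$.

(iii) For any adapted input with $|u|\le U$, the law of $X_t$ is $S_b(t,s)\mathrm{Law}(X_s)$, where $b(x,t)=\mathbb E[u_t\mid X_t=x]$.

These facts are classical. The kernels $q$ and $\sqrt{t-s}\,|\nabla_yq|$ have Gaussian upper bounds [19]. The $l$-th iterate of (2) is therefore bounded by a Gaussian convolution of $|\nu|$ times $C(C\|b\|)^l/\Gamma(1+l/2)$, which gives (i). The bounds in (ii) are Aronson's [20]. Part (iii) follows from Itô's formula and uniqueness in (2); compare [21].

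### B. Analytic maps of a probability measure

Write $\mathcal P=\mathcal P(K)$ and
$$\mathcal P_\delta=\{\mu+h:\ \mu\in\mathcal P,\ h\text{ a complex measure},\ h(K)=0,\ \|h\|<\delta\}.$$

**Definition 1.** A map $F$ from $\mathcal P$ into a real Banach space $E$ is *$(\delta,A)$-analytic* if it is continuous for weak convergence and extends to a holomorphic map from $\mathcal P_\delta$ into the complexification of $E$, bounded by $A$. It is *analytic* if this holds for some $\delta,A>0$.

The extension is unique. Indeed, each $h$ is a complex combination of four differences $\nu_l-\mu$ with $\nu_l\in\mathcal P$, so the identity theorem in $\mathbb C^4$ applies. We also use the standard fact that a bounded map is holomorphic if a separating family of functionals of it is holomorphic on complex lines [25], [26].

The next two tools are proved in the Appendices. The first is in the spirit of [11], and the second is a variant of the Efron–Stein inequality [23].

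**Lemma 2.** For each $\delta>0$ there is $\gamma>0$ such that every $(\delta,A)$-analytic map has an expansion
$$F(\mu)=\sum_{m\ge0}\int D_m\,d\mu^{\otimes m}\quad(\mu\in\mathcal P),\qquad \|D_m\|\le Ae^{-2\gamma m}. \tag{4}$$
The kernels $D_m:K^m\to E$ are continuous, depend linearly on $F$, and take values in the closed linear span of $F(\mathcal P)$.

For a real-valued analytic $\Psi$, put $[\Psi]=\sup_{\mathcal P}(\|D\Psi\|+\|D^2\Psi\|)$, with derivatives taken in real directions of zero mass.

**Lemma 3.** Let a random probability measure $Z$ be a function of independent variables $\xi_1,\dots,\xi_N$. Let $Z^{(j)}$ be obtained by resampling $\xi_j$. Then
$$\mathbb E|\Psi(Z)-\Psi(\mathbb EZ)|^2\le3[\Psi]^2\sum_j\mathbb E\|Z-Z^{(j)}\|^2.$$

## III. Problem formulation

The states $X^1,\dots,X^N$ satisfy (1), with inputs $u^i$ and independent Brownian motions. Unless stated otherwise, the initial states are independent with a common unknown law $p_0\in\mathcal P(\Omega)$. Put $t_k=kH$ and $I_k=[t_k,t_{k+1}]$.

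A *feedback law* is a sequence of maps
$$v_k:\mathcal P(\Omega)\to C(\Omega\times I_{k+1};\mathbb R^n),\qquad |v_k|\le V,\qquad k\ge0,$$
each continuous from the weak topology to the supremum norm. The law is *time-invariant* if every $v_k$ is the time translate of $v_0$. It is *analytic* if all $v_k$ are $(\delta,A)$-analytic with the same constants. Its *centralized closed loop* is the solution $p$ of (2) with $p(0)=p_0$, $J=bp$, and
$$b=0\ \text{ on }[0,t_1),\qquad b=v_k(p(t_k))\ \text{ on }[t_{k+1},t_{k+2}). \tag{5}$$

Communication follows an asynchronous gossip model, as in [9], on the proximity graph. Let $\omega_r$ be the volume of a ball of radius $r$ in $\Omega$. Every pair of agents has an independent Poisson clock of rate $\lambda/(N\omega_r)$. A ring is a *contact* if the two agents are within distance $r$. When the density is bounded, an agent has $O(\lambda)$ contacts per unit time. We call $\lambda$ the *rate*.

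Each agent knows the dynamics, the law, $N$, $r$, $\lambda$, the time and its own state. It learns about other agents only at contacts. Formally, in a *protocol*, the path, input and outgoing messages of an agent are measurable nonanticipating functions of its initial state, private randomness, Brownian motion, and time-stamped incoming messages. We require (1) to hold for every initial configuration, and $|u^i|\le U$ for some $U$ independent of $N$. Memory, computation and message size are unrestricted.

For $f\in C(\Omega)$ and $g\in C(\Omega;\mathbb R^n)$, both bounded by one, define
$$e_N(t)=\frac1N\sum_{i=1}^N\big[f(X^i_t)+g(X^i_t)\cdot u^i_t\big]-\big\langle f+g\cdot b(\cdot,t),\,p(t)\big\rangle .$$
Here $f$ tests the density and $g$ tests the flux. A sequence of protocols *implements* the law if $\mathbb Ee_N(t)^2\to0$ for all $p_0$, $f$, $g$ and $t\ge H$.

**Problem 1 (Distributed density feedback).** Determine which laws can be implemented at a rate independent of $N$, and with what accuracy.

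Agents that are all told the exact field $b$ have $\mathbb Ee_N(t)^2$ of order $1/N$. Our answer to Problem 1 matches this benchmark.

**Theorem 1.** Fix $r>0$. For a time-invariant feedback law, the following are equivalent.

(i) The law is analytic.

(ii) It is implemented at some rate independent of $N$, with $\mathbb Ee_N(t)^2\le C_t/N$.

(iii) It is implemented at some rate independent of $N$.

Theorem 2 proves (i)⇒(ii), the implication (ii)⇒(iii) is immediate, and Theorem 3 proves (iii)⇒(i).

## IV. Centralized density feedback

This section records two properties of (5). The pair $(p(t_k),p(t_{k+1}))$ is advanced by
$$T_k(\mu,\mu')=\big(\mu',\,S_{v_k(\mu)}(t_{k+2},t_{k+1})\mu'\big).$$
The loop is *incrementally exponentially stable* if, for all $l>k$, the map $T_{l-1}\circ\dots\circ T_k$ is Lipschitz on $\mathcal P(\Omega)^2$ in total variation, with constant at most $Ce^{-c(l-k)}$.

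Fix $f$, $g$ and $t\in[t_\ell,t_{\ell+1})$, where $\ell\ge1$. Define
$$\Psi_{\ell-1}(\mu,\mu')=\big\langle f+g\cdot v_{\ell-1}(\mu)(\cdot,t),\ S_{v_{\ell-1}(\mu)}(t,t_\ell)\mu'\big\rangle,$$
and $\Psi_k=\Psi_{k+1}\circ T_k$ for $0\le k<\ell-1$. Thus $\Psi_k$ predicts the tested quantity at time $t$. We also regard it as a function on $\mathcal P(\Omega^2)$, through the two marginals.

**Lemma 4.** For an analytic law, each $\Psi_k$ is analytic and $\sum_{k<\ell}[\Psi_k]\le C_\ell$. If the loop is incrementally exponentially stable, $C_\ell$ can be chosen independent of $\ell$.

*Proof.* By Lemma 1(i), the maps $T_k$ and $\Psi_{\ell-1}$ are weakly continuous, and are holomorphic and uniformly bounded on $\mathcal P_\delta^2$. Cauchy's estimates bound their first two derivatives on $\mathcal P_{\delta/2}^2$. Since $T_k$ preserves $\mathcal P^2$, every finite composition is defined and bounded on some $\mathcal P_{\delta'}^2$. This proves the first claim.

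A real zero-mass direction at $\mu$ can be written as $h=\frac12\|h\|\big((\nu_+-\mu)-(\nu_--\mu)\big)$ with $\nu_\pm\in\mathcal P$. Stability therefore bounds the derivative of $T_{l-1}\circ\dots\circ T_k$ on $\mathcal P^2$ by $Ce^{-c(l-k)}$. The chain rule gives $\|D\Psi_k\|\le Ce^{-c(\ell-k)}$ and
$$\|D^2\Psi_k\|\le C\sum_{l=k}^{\ell-1}e^{-c(\ell-l)}e^{-2c(l-k)}\le Ce^{-c(\ell-k)}.$$
These bounds are summable over $k$. ∎

After the first period, the delay in (5) can be removed by prediction.

**Lemma 5.** Let $v:\mathcal P(\Omega)\to C_b(\Omega\times[0,\infty);\mathbb R^n)$ be analytic, with $|v|\le V$. Consider the undelayed loop with $b=0$ before time $H$ and $b(\cdot,t)=v(p(t))(\cdot,t)$ afterwards. It coincides with (5) for an analytic law $(v_k)$ with the same bound $V$.

*Proof.* The series (4) extends $v$ to the ball $\|\nu\|<e^\gamma$, where it is bounded, holomorphic, Lipschitz and sequentially weakly continuous. For $b\in C(\Omega\times[s,s+2H])$, set
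$$\mathcal G(\mu,b)(\cdot,t)=v\big(S_b(t,s)\mu\big)(\cdot,t).$$
This map is holomorphic on the set $\mathcal D$ where $\|b\|<V+1$ and $\sup_t\|S_b(t,s)\mu\|<e^\gamma$. By (3), $\mathcal D$ contains a uniform neighborhood of the pairs with $\mu\in\mathcal P$ and $b$ real, $|b|\le V$. Also by (3), $\mathcal G$ is Lipschitz in $\mu$, and $\frac12$-Lipschitz in $b$ for the norm $\|b\|_\kappa=\sup_te^{-\kappa(t-s)}\|b(\cdot,t)\|$ with $\kappa$ large.

Each $\mu\in\mathcal P$ thus has a real fixed point $b^{s,\mu}$, which is the closed-loop field started from $\mu$ at time $s$. For complex $\mu'$ in a ball of uniform radius about $\mu$, the iteration started at $b^{s,\mu}$ stays in $\mathcal D$ and converges uniformly. Its limit is holomorphic in $\mu'$. Fixed points in $\mathcal D$ are unique, so these local extensions agree. Weak continuity follows from
$$\|b^{s,\mu'}-b^{s,\mu}\|_\kappa\le2\|\mathcal G(\mu',b^{s,\mu})-\mathcal G(\mu,b^{s,\mu})\|_\kappa .$$
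All constants are independent of $s$. Take $v_k(\mu)=b^{t_k,\mu}|_{I_{k+1}}$ for $k\ge1$, and $v_0(\mu)=b^{t_1,S_0(t_1,0)\mu}|_{I_1}$. ∎

## V. Distributed density feedback

Fix an analytic law and $\varepsilon\in(0,1]$. In each period, every agent collects a small sample of the swarm and converts it into a field for the next period. The fields differ between agents, but their average effect will be correct up to $O(1/N)$.

At time $t_k$, each agent holds a *plan*, which is a continuous field on $\Omega\times I_k$ bounded by $V+1$. The plan for $I_0$ is zero. Let $\mathcal F_k$ contain the history up to $t_k$, including these plans but excluding the coins of Step 1 for $I_k$. Put $\mu_k=\frac1N\sum_i\delta_{X^i_{t_k}}$.

### A. Sampling by gossip

The parameters $\theta\in(0,\frac12]$, $\gamma>0$ and $m_0\in\mathbb N$ will be fixed in Section V-B. Put $m_1=m_0+\lceil\gamma^{-1}\log N\rceil$ and
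$$\pi_m=(1-\theta)e^{-\gamma(m-m_0)_+}\quad(1\le m\le m_1),\qquad \pi_m=0\quad(m>m_1).$$
Let $t'=t_k+H/2$ and $\varrho=S_0(t',t_k)1$. Let $c_*,C_*$ be the constants of Lemma 1(ii) for $U=V+1$.

**Step 1 (Motion).** With probability $\theta$, agent $i$ is *idle* and sets $w^i=0$. Otherwise $w^i$ is its plan. It applies $u^i_t=w^i(X^i_t,t)$ on $[t_k,t_{k+1})$. Bounded drifts give unique strong solutions of (1) by [22].

**Step 2 (Messengers).** At time $t'$, an idle agent becomes a *messenger* with probability
$$\frac{c_*}{C_*}\cdot\frac{\varrho(X^i_{t'})}{q(X^i_{t'},t';X^i_{t_k},t_k)}\le1 .$$
It then starts a list containing the *token* $(i,X^i_{t_k})$.

**Step 3 (Gossip).** At each contact in $[t',t_{k+1}]$, a messenger sends its list to the other party, which merges it into its own. Other agents only listen. Let $L_i$ be the number of labels other than $i$ in the final list of agent $i$.

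Step 2 is Nummelin's splitting [16], made possible by the known dynamics. Given $\mathcal F_k$, the agents are independent on $I_k$, and
$$\mathbb P(j\text{ is a messenger},\ X^j_{t'}\in dy\mid\mathcal F_k)=\theta\,(c_*/C_*)\,\varrho(y)\,dy. \tag{6}$$
Messengers continue with zero input. Hence the messenger indicators, together with the messengers' paths on $[t',t_{k+1}]$, are i.i.d. across agents. Their law is known and does not depend on $\mathcal F_k$. It follows that
$$Q_i(l)=\mathbb P\big(L_i>l\mid\mathcal F_k,\ \text{the coins and path of agent }i\text{ on }I_k\big)$$
is a known function of that agent's own path.

**Step 4 (Thinning).** Agent $i$ draws $\zeta$ uniformly between $Q_i(L_i)$ and $Q_i(L_i-1)$. It sets $M=\max\{m:\zeta<\pi_m\}$, or $M=0$ if there is no such $m$. It selects $M$ of its $L_i$ tokens uniformly, in random order. Their positions are $Y_1,\dots,Y_M$.

Note that either $M=0$ or $M\ge m_0$. Let $R_j$ consist of $j$ and all agents reached from $j$ by a time-ordered chain of contacts in $[t',t_{k+1}]$.

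**Lemma 6.** Given $\theta,\gamma,m_0$, there are $\lambda,C_0,C$ such that the following hold conditionally on $\mathcal F_k$, whenever $N\ge2$ and $N\omega_r\ge C_0\log N$.

(i) We have $M\le L_i$ and $\mathbb P(M\ge m)=\pi_m$. The sample $(M,Y_1,\dots,Y_M)$ is independent of $w^i$ and of the path of agent $i$ on $I_k$. Its law is within $C/N$, in total variation, of the law under which the $Y$'s are i.i.d. $\mu_k$ given $M$.

(ii) We have $\mathbb E|R_j|^2\le C$. The expected number of tokens received by an agent, counting repetitions, is at most $C$.

*Proof.* We first claim that, for $C_0$ large, each of the following events fails with probability at most $\min(N^{-8},\theta/2)$.

- $\mathcal E_i$: throughout $[t',t_{k+1}]$, every ball of radius $r$ contains at least $c\theta N\omega_r$ messengers other than $i$.
- $\mathcal E$: throughout $[t',t_{k+1}]$, every such ball contains at most $CN\omega_r$ agents.

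A large $C_0$ forces $N$ to be large and $r\ge N^{-1/n}$. Take an $r/4$-net of at most $CN$ points and a time grid of mesh $N^{-4}$. An agent moves more than $r/4$ within one time step with probability at most $Ce^{-cN^2}$. At each space-time grid point, count the messengers other than $i$ within $r/2$, and all agents within $2r$. Both counts are sums of independent indicators. By (6) and Lemma 1(ii), their means are at least $c\theta N\omega_r$ and at most $CN\omega_r$, respectively. Chernoff's inequality and a union bound prove the claim.

(i) Condition on all paths and messenger indicators, and suppose that $\mathcal E_i$ holds. Run time backward from $t_{k+1}$ to $t'$, starting from $\mathcal A=\{i\}$. Add a messenger to $\mathcal A$ whenever it has a contact with a member. The final size of $\mathcal A$ is $L_i+1$.

For $C_0$ large, $c\theta N\omega_r\ge2(m_1+1)$. While $|\mathcal A|\le m_1$, each member therefore has at least $c\theta N\omega_r/2$ messenger neighbors outside $\mathcal A$. So $\mathcal A$ grows at rate at least $\beta|\mathcal A|$, where $\beta=c\theta\lambda/2$. A Yule process of rate $\beta$ exceeds $m$ at time $s$ with probability $(1-e^{-\beta s})^m$. Since $\mathcal E_i$ is independent of agent $i$,
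$$Q_i(m-1)\ge(1-\theta/2)(1-e^{-\beta H/2})^m,\qquad 1\le m\le m_1.$$
Choose $\lambda$ so that $1-e^{-\beta H/2}\ge e^{-\gamma}$ and $(1-e^{-\beta H/2})^{m_0}\ge1-\theta/2$. Then $Q_i(m-1)\ge\pi_m$.

If $M\ge m$, then $Q_i(L_i)\le\zeta<\pi_m\le Q_i(m-1)$, and so $L_i\ge m$. Given the coins and path of agent $i$, the variable $\zeta$ is uniform on $(0,1)$, so $M$ has the stated law. Under the same conditioning, (6) shows that the law of the set of received labels is invariant under permutations of the labels other than $i$. Given $M$, the selected labels thus form a uniform tuple of distinct labels other than $i$. This law does not involve the coins or path of agent $i$, which proves independence.

Finally, $m$ independent uniform labels are distinct and differ from $i$ except with probability at most $m^2/N$. Since $\mathbb EM^2\le C$, the total variation bound follows.

(ii) Given paths in $\mathcal E$, both $|R_j|$ and $L_i+1$ are dominated by Yule processes of rate $C\lambda$. They never exceed $N$, so their second moments are bounded. Given the paths, the number $n_i$ of contacts of agent $i$ in $[t',t_{k+1}]$ is Poisson. Its mean is at most $C$ on $\mathcal E$, and at most $CN$ otherwise, so $\mathbb En_i^2\le C$. The agent receives at most $n_i(L_i+1)$ tokens, and the Cauchy–Schwarz inequality concludes the proof. ∎

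### B. Local controller

An unbiased estimate of the field $v_k(\mu_k)$ would not be enough, because the density depends nonlinearly on the field. We instead estimate the pair consisting of density and flux.

Agent $i$ computes $\rho_0=S_{w^i}(t_{k+1},t_k)\delta_{X^i_{t_k}}$. In the space $C(\Omega\times I_{k+1};\mathbb R^{1+n})$, define
$$\Phi(\mu)=\big(\rho^\mu,\ v_k(\mu)\rho^\mu\big),\quad \rho^\mu=S_{v_k(\mu)}(\cdot,t_{k+1})\rho_0,\qquad \Phi_0=\big(S_0(\cdot,t_{k+1})\rho_0,\ 0\big).$$
By Lemma 1, $\rho^\mu\ge c_*$, and $F=\Phi-\Phi_0$ is $(\delta,A')$-analytic for a deterministic $A'$ independent of $i$ and $k$. Let $\gamma$ and $D_m$ be given by Lemma 2 for $F$. The kernels depend linearly and continuously on $\rho_0$, so the following rule is measurable.

**Step 5 (Planning).** If $M=0$, set $\hat F=0$. Otherwise, let $\bar D_m$ be the average of $D_m$ over all $m$-tuples from $Y_1,\dots,Y_{m_0}$ with distinct indices, and set
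$$\hat F=\frac1{\pi_{m_0}}\sum_{m=0}^{m_0}\bar D_m+\sum_{m=m_0+1}^{M}\frac{D_m(Y_1,\dots,Y_m)}{\pi_m}. \tag{7}$$
The plan for $I_{k+1}$ is $\hat J/\hat\rho$, where
$$(\hat\rho,\hat J)=\Phi_0+\frac{\hat F}{1-\theta}. \tag{8}$$

Formula (7) is a randomized truncation of (4), as in [13], [14]. We must check that (8) is a motion the agent can perform.

**Lemma 7.** There are $\theta$ and $m_0$, independent of $N,r,k$, such that for every sample
$$\hat\rho>0,\qquad|\hat J|\le(V+\varepsilon)\hat\rho,\qquad \hat\rho=S_{\hat J/\hat\rho}(\cdot,t_{k+1})\rho_0 .$$

*Proof.* The case $M=0$ is clear. Otherwise, let $\nu$ be the empirical measure of $Y_1,\dots,Y_{m_0}$. Among $m$ independent uniform indices in $\{1,\dots,m_0\}$, a repetition has probability at most $m^2/(2m_0)$. Hence
$$\Big\|\bar D_m-\int D_m\,d\nu^{\otimes m}\Big\|\le \frac{m^2}{m_0}\|D_m\|.$$
By (4), $\|\sum_{m\le m_0}\bar D_m-F(\nu)\|\le C/m_0$, and the second sum in (7) has norm at most $Ce^{-\gamma m_0}$. Therefore
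$$\|(\hat\rho,\hat J)-\Phi(\nu)\|\le C(\theta+1/m_0),$$
with $C$ independent of $\theta$ and $m_0$. The pair $(\rho,J)=\Phi(\nu)$ satisfies $\rho\ge c_*$ and $|J|\le V\rho$. The first two claims follow for small $\theta$ and large $m_0$.

Every $F(\mu)$ solves (2) with zero initial measure. Such solutions form a closed linear subspace, which contains $\hat F$ by Lemma 2. Hence $(\hat\rho,\hat J)$ solves (2) with initial density $\rho_0$. Uniqueness gives the last claim. ∎

We fix these $\theta,m_0$, and then $\lambda,C_0$ from Lemma 6. By induction, all plans are bounded by $V+\varepsilon$, and the protocol is well defined.

### C. Convergence

Assume $N\omega_r\ge C_0\log N$. Put $b_k=v_k(\mu_k)$ and $\bar\mu_k=\mathbb E[\mu_{k+1}\mid\mathcal F_k]$. For $t\in I_{k+1}$, let $Z_t$ be the empirical measure of the triples $(X^i_{t_{k+1}},X^i_t,u^i_t)$. In this definition and in the next lemma, inputs at $t=t_{k+2}$ are read as left limits.

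**Lemma 8.** Uniformly in $k$, in $t\in I_{k+1}$, and in the configuration at $t_k$,
$$\mathbb E\Big[\frac1N\sum_i(1,u^i_t)\,\delta_{X^i_t}\,\Big|\,\mathcal F_k\Big]=\big(1,b_k(\cdot,t)\big)\,S_{b_k}(t,t_{k+1})\bar\mu_k+O(1/N) \tag{9}$$
in total variation. Moreover, for every real-valued analytic $\Psi$,
$$\mathbb E\Big[\big|\Psi(Z_t)-\Psi(\mathbb E[Z_t\mid\mathcal F_k])\big|^2\,\Big|\,\mathcal F_k\Big]\le C[\Psi]^2/N. \tag{10}$$

*Proof.* Condition on $\mathcal F_k$, on $w^i$, and on the sample of agent $i$. By Lemma 6(i), $X^i_{t_{k+1}}$ still has density $\rho_0$. With probability $\theta$, the agent is idle on $I_{k+1}$, and its density and flux are $\Phi_0$. Otherwise they are $(\hat\rho,\hat J)$, by Lemma 7. By (8), their average is $\Phi_0+\hat F$.

Next average over the sample. For an i.i.d. sample, the weights in (7) cancel the probabilities $\mathbb P(M\ge m)$, and the mean of $\hat F$ is
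$$\sum_{m\le m_1}\int D_m\,d\mu_k^{\otimes m}=F(\mu_k)+O(e^{-2\gamma m_1}).$$
Since $\hat F$ is uniformly bounded, Lemma 6(i) shows that the actual sample changes this by $O(1/N)$. The density and flux of agent $i$ are thus $\Phi(\mu_k)+O(1/N)$. The pair $\Phi(\mu_k)$ is linear in $\rho_0$, and the average of $\rho_0$ over $w^i$ and over $i$ is $\bar\mu_k$. This proves (9).

For (10), let $\xi_j$ consist of the private randomness and Brownian increments of agent $j$ on $I_k\cup I_{k+1}$, together with the clocks of the pairs $\{j,l\}$, $l>j$, on $I_k$. Given $\mathcal F_k$, these variables are independent and determine $Z_t$.

Resampling $\xi_j$ leaves the other paths on $I_k$ unchanged, and alters only the contacts on $I_k$ that involve $j$. Let $R_j'$ be the set $R_j$ after resampling. An agent outside $R_j\cup R_j'$ is reached only by chains that avoid $j$. It therefore has the same list, the same plan and the same path on $I_{k+1}$. Hence
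$$\|Z_t-Z_t^{(j)}\|\le2(|R_j|+|R_j'|)/N .$$
Lemmas 3 and 6(ii) give (10). ∎

**Theorem 2.** Let the law be analytic, possibly time-varying, and let $\varepsilon\in(0,1]$. There are $\lambda$ and $C_0$, depending only on the dynamics and on $H,V,\delta,A,\varepsilon$, with the following property. Suppose that $N\ge2$, that $N\omega_r\ge C_0\log N$, and that the initial states are independent with average law $p_0$. Then Steps 1–5 satisfy:

(i) $|u^i_t|\le V+\varepsilon$ for all $i$ and $t$;

(ii) each agent receives at most $C$ tokens per period in expectation;

(iii) $\mathbb Ee_N(t)^2\le C_T/N$ for $H\le t\le T$;

(iv) if the centralized loop is incrementally exponentially stable, $C_T$ is independent of $T$.

The constants do not depend on $N$, $r$, $f$, $g$ or the initial laws.

*Proof.* Parts (i) and (ii) are contained in Lemmas 7 and 6. Fix $t\in[t_\ell,t_{\ell+1})$, and take $\Psi_k$ from Section IV. For $0\le k<\ell$, put
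$$y_k=\Psi_k(\mu_k,\mu_{k+1}),\qquad \bar y_k=\Psi_k(\mu_k,\bar\mu_k).$$
Let $y_\ell$ be the empirical average in the definition of $e_N(t)$, so that $e_N(t)=y_\ell-\Psi_0(p_0,p(t_1))$. Write $\|\cdot\|_2$ for the root-mean-square norm.

Applying (10) to the first marginal of $Z_{t_{k+2}}$ gives
$$\|y_k-\bar y_k\|_2\le C[\Psi_k]N^{-1/2}.$$
By (9), the conditional mean of $(\mu_{k+1},\mu_{k+2})$ is $T_k(\mu_k,\bar\mu_k)+O(1/N)$. Since $\Psi_k=\Psi_{k+1}\circ T_k$, estimate (10) also gives
$$\|y_{k+1}-\bar y_k\|_2\le C[\Psi_{k+1}]N^{-1/2},\qquad k<\ell-1.$$
The quantity $y_\ell$ is a bounded linear functional of $Z_t$, so (9) and (10) give $\|y_\ell-\bar y_{\ell-1}\|_2\le CN^{-1/2}$. Finally, the pairs $(X^i_0,X^i_{t_1})$ are independent. Lemma 3 therefore gives
$$\|y_0-\Psi_0(p_0,p(t_1))\|_2\le C[\Psi_0]N^{-1/2}.$$
Adding these bounds,
$$\|e_N(t)\|_2\le CN^{-1/2}\Big(1+\sum_{k<\ell}[\Psi_k]\Big).$$
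Lemma 4 yields (iii) and (iv). ∎

A token contains a label and a real vector. Both can be avoided when the law is evaluated on a grid. Let $(\psi_l)$ be a finite continuous partition of unity with nodes $x_l$, and put $\Pi\mu=\sum_l\langle\psi_l,\mu\rangle\delta_{x_l}$.

**Corollary 1.** Fix $r>0$. Suppose that the law is analytic and that $v_k(\Pi\mu)=v_k(\mu)$ for all $k$ and $\mu$. Then the conclusions of Theorem 2 hold, with constants depending on $r$, for a protocol without labels. In this protocol, the expected number of bits received by an agent per period is bounded independently of $N$.

*Proof.* Let messenger $j$ replace the position in its token by the node $x_l$, drawn with probability $\psi_l(X^j_{t_k})$. Lemma 6(i) then holds with $\Pi\mu_k$ in place of $\mu_k$. Since $F(\Pi\mu_k)=F(\mu_k)$, the proof of Theorem 2 is unchanged.

Now delete the labels, concatenate lists instead of merging them, and apply Step 4 to the list of received tokens. Explore all rings in $[t',t_{k+1}]$ backward from agent $i$, ignoring distances. The explored set is dominated by a Yule process of rate $\lambda/\omega_r$, so its size has bounded second moment. Hence the probability that some ring joins two agents already in this set is at most $C/N$.

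Outside this event, no token reaches $i$ twice and its own token does not return. Its plan can then be coupled to equal the labeled one, so (9) remains valid. Lemma 7 holds for every sample, and the proof of (10) is unchanged.

The number of tokens received is at most the number of time-ordered chains of rings ending at $i$. Its mean is at most $\sum_l(\lambda H/\omega_r)^l/l!$. Each token is a symbol from a fixed finite alphabet. ∎

**Remark 1.** Theorem 2 allows an arbitrary deterministic initial configuration. The protocol samples the current configuration in every period, so it acts as a feedback. By Lemma 5, parts (i)–(iii) also hold for undelayed analytic feedback switched on at time $H$, and $H$ may be any positive number.

## VI. Necessity of analyticity

We now show that no protocol does better at a bounded rate. The argument uses backward interaction graphs, as in [17].

**Theorem 3.** Fix $r>0$ and a feedback law, and consider arbitrary protocols.

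(i) If the law is implemented at a rate independent of $N$, then $v_0$ is analytic. If convergence is required only for $g=0$, then $p_0\mapsto\langle f,p(t)\rangle$ is still analytic for every $f$ and $t\ge H$.

(ii) Let the rates satisfy $\lambda_N=o(\log N)$, and fix $t$, $f$ and $g=0$. Suppose that $|\mathbb Ee_N(t)|\le CN^{-\alpha}$ for some $\alpha>0$, uniformly on a segment $p_0=(1-z)\mu+z\mu'$, $0\le z\le1$. Then $\langle f,p(t)\rangle$ is infinitely differentiable in $z\in(0,1)$.

(iii) Let the rate be independent of $N$, and suppose that $\langle f,p(t)\rangle$ is not constant in $p_0$. Then any estimate of it made by one agent at time $t$ has worst-case mean-square error at least $c>0$, uniformly in $N$.

*Proof.* Let $\mathcal C_i$ consist of $i$ and all agents from which a time-ordered chain of rings in $[0,t]$ leads to $i$, ignoring distances. This set depends only on the clocks. Put $\Lambda=\lambda t/\omega_r$ and $\delta=e^{-\Lambda}/2$. Comparison with a Yule process gives
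$$\mathbb P(|\mathcal C_i|>m)\le(1-e^{-\Lambda})^m,\qquad \mathbb E(1+\delta)^{|\mathcal C_i|}\le3. \tag{11}$$

Given the clocks, induction over the rings shows that the path and input of agent $i$ up to time $t$ depend only on the initial states and noises of the agents in $\mathcal C_i$. Let $O_i$ be a bounded functional of this path and input. Let $h_i$ be its expectation given the clocks and the initial states. Then
$$\mathbb E_{p_0}O_i=\mathbb E\int h_i\;dp_0^{\otimes|\mathcal C_i|}, \tag{12}$$
where the outer expectation is over the clocks. By (11), the right side is holomorphic on the ball of complex measures $\|p_0\|<1+\delta$, and is bounded there by $3\sup|h_i|$. Neither the radius nor the factor $3$ depends on $N$.

(i) Take $t=2H$. For continuous $f,g$ on $\Omega\times I_1$, let
$$O_i=\int_{I_1}\big[f(X^i_s,s)+g(X^i_s,s)\cdot u^i_s\big]\,ds .$$
Lemma 1(ii)–(iii), applied conditionally, gives $|h_i|\le C\|(f,g)\|_{L^1}$. Averaging (12) over $i$ therefore defines uniformly bounded holomorphic maps $W_N$ from that ball into $L^\infty(\Omega\times I_1;\mathbb C^{1+n})$.

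Let $W=(\rho,J)$ be their pointwise weak-* limit along a free ultrafilter. By Montel's theorem, each pairing of $W$ with $(f,g)$ is holomorphic on complex lines. Hence $W$ is bounded and holomorphic. For $p_0\in\mathcal P$, the implementation property and bounded convergence give
$$\rho=p,\qquad J=v_0(p_0)\,p\qquad\text{on }\Omega\times I_1.$$
By Lemma 1(ii), $\rho\ge c$ for all $p_0\in\mathcal P$. Cauchy's estimate then gives $\operatorname{Re}\rho\ge c/2$ on $\mathcal P_{\delta'}$ for some $\delta'>0$. Thus $J/\rho$ is a bounded holomorphic extension of $v_0$ with values in $L^\infty$. Its image in the quotient of $L^\infty$ by the continuous fields vanishes on $\mathcal P$, and hence everywhere. So $v_0$ is analytic.

For the second claim, apply the same limit to $O_i=f(X^i_t)$. Weak continuity follows from Lemma 1(i).

(ii) Take $O_i=f(X^i_t)$, and restrict (12) to the event $|\mathcal C_i|\le d_N$, where $d_N=\lceil e^{\lambda_Nt/\omega_r}\log N\rceil$. This gives a polynomial in $z$ of degree at most $d_N=N^{o(1)}$. By (11), the part omitted is at most $1/N$.

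Fix an integer $l$ and take $N=d^l$. For large $d$ we have $d_N\le d$. Hence $\langle f,p(t)\rangle$ is within $Cd^{-l\min(\alpha,1)}$ of a polynomial of degree $d$, uniformly in $z$. By Bernstein's inverse theorem [27], a function whose polynomial approximation errors decay faster than every power of the degree is infinitely differentiable.

(iii) Choose two initial laws giving different values. After replacing one of them by their midpoint, we obtain two laws whose values differ by some $\Delta>0$ and which share a component of mass $1/2$. With probability at least $e^{-\Lambda}$, no clock of agent $i$ rings before $t$. Its estimate then depends only on its own initial state and noise. Couple these under the two laws. The two mean-square errors sum to at least $e^{-\Lambda}\Delta^2/4$. ∎

This also completes the proof of Theorem 1. For fixed $r$, the condition $N\omega_r\ge C_0\log N$ holds for all large $N$, and the remaining values of $N$ affect only the constants.

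## VII. Examples

**Kernel-based feedback.** Let $G$ be a periodized Gaussian kernel of fixed bandwidth, and let $p_*$ be a $C^1$ target density. Laws of the type
$$v(\mu)=-\alpha\,\frac{\nabla(G*\mu-p_*)}{G*\mu}$$
are used in [3], [5]. The numerator and denominator are affine in $\mu$, and $|G*\mu|\ge\frac12\min G$ on $\mathcal P_\delta$ for small $\delta$. The law is therefore analytic, and Theorem 2 applies for every gain $\alpha$. If $\Pi$ is linear binning on a grid, then $\Pi^2=\Pi$, and Corollary 1 applies to $v\circ\Pi$.

**A smooth law with no bounded-rate implementation.** Let $a=0$ and let $\sigma$ be the identity. Consider the spatially constant field
$$v_k(\mu)=\chi\big(\langle\cos2\pi x_1,\mu\rangle\big)\,(1,0,\dots,0),$$
where $\chi(y)=e^{-1/y}$ for $y>0$ and $\chi(y)=0$ otherwise. Take $p_0=1+z\cos2\pi x_1+\frac12\cos4\pi x_1$ with $|z|\le\frac12$. Then $p(2H)$ is the heat flow of $p_0$ translated by $H\chi(z/2)$, so
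$$\langle\sin4\pi x_1,p(2H)\rangle=\tfrac14e^{-16\pi^2H}\sin\big(4\pi H\chi(z/2)\big).$$
This vanishes for $z\le0$ and not for small $z>0$. By Theorem 3(i), no bounded rate reproduces even the density.

If instead $\chi(y)=\max(y,0)$, the same expression has a corner at $z=0$. By Theorem 3(ii), no rate $o(\log N)$ gives an error that is uniformly $O(N^{-\alpha})$, for any $\alpha>0$.

## VIII. Conclusion

For a fixed range, the time-invariant laws that a diffusing swarm can implement at a bounded gossip rate are exactly the analytic ones. These laws are implemented with mean-square error $O(1/N)$, at rates where consistent estimation by a single agent is impossible. The known dynamics serve two purposes: they remove the spatial bias of gossip, and they let individual errors cancel in the density–flux equation.

The rate obtained here may be very large, and we make no claim about the cost of computing $Q_i$ and $D_m$. The converse assumes a fixed range and no sensing outside contacts. Finding the least rate for a given law, and treating physically interacting or underactuated agents, remain open.

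## Appendices

### A. Proof of Lemma 2

We first expand $F$ in polynomials by a conformal change of variable, a classical device also used in [24]. We then bound their kernels.

*Polynomial expansion.* Fix $\mu_*\in\mathcal P$. Let $\varphi$ map the unit disc conformally onto $\{z:\operatorname{dist}(z,[0,1])<\delta/2\}$, with $\varphi(0)=0$ and $\varphi'(0)>0$. By symmetry, $\varphi([0,s])=[0,1]$ and $\varphi(s)=1$ for some $s\in(0,1)$. For $\mu\in\mathcal P$ and $|w|<1$, write
$$F\big(\mu_*+\varphi(w)(\mu-\mu_*)\big)=\sum_{l\ge0}P_l(\mu)w^l .$$
Cauchy's estimate gives $\|P_l(\mu)\|\le A$, and $F=\sum_ls^lP_l$. For $w\in[0,s]$, the left side lies in $F(\mathcal P)$ and is weakly continuous in $\mu$. Taking one-sided difference quotients shows that $P_l(\mu)$ lies in the closed span of $F(\mathcal P)$. Vitali's theorem [26] shows that $P_l$ is weakly continuous.

Since $\varphi(0)=0$, $P_l(\mu)$ is a linear combination of the Taylor terms of $F$ at $\mu_*$ of order at most $l$, evaluated at $\mu-\mu_*$. Replace this argument by $\mu-\mu(K)\mu_*$, and multiply each term by a suitable power of $\mu(K)$. This gives $P_l(\mu)=\mathcal L_l(\mu,\dots,\mu)$ for a symmetric $l$-linear map $\mathcal L_l$. For $l\ge1$, polarization gives
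$$d_l(x_1,\dots,x_l):=\mathcal L_l(\delta_{x_1},\dots,\delta_{x_l})=\frac1{l!}\sum_{\emptyset\ne\mathcal J\subset\{1,\dots,l\}}(-1)^{l-|\mathcal J|}|\mathcal J|^l\,P_l\Big(\frac1{|\mathcal J|}\sum_{i\in\mathcal J}\delta_{x_i}\Big).$$
So $d_l$ is continuous, with values in the same closed span. The identity $P_l(\mu)=\int d_l\,d\mu^{\otimes l}$ holds for finitely supported $\mu$ by multilinearity, and for all $\mu\in\mathcal P$ by continuity.

*Kernel bound.* Let $R\ge2$ be an integer and $m=Rl$. For $x\in K^m$, let $\bar d_l(x)$ be the average of $d_l(x_{i_1},\dots,x_{i_l})$ over tuples of distinct indices. Then $\int\bar d_l\,d\mu^{\otimes m}=P_l(\mu)$.

For $z>0$, let $(\eta_1,\dots,\eta_m)$ have the Dirichlet distribution with all parameters $1/z$. If $k_1+\dots+k_m=l$, then
$$\mathbb E\prod_i\eta_i^{k_i}=\frac{\prod_i\prod_{0\le j<k_i}(1+jz)}{\prod_{0\le j<l}(m+jz)}.$$
Consequently,
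$$\mathbb E\,P_l\Big(\sum_i\eta_i\delta_{x_i}\Big)=\frac{\mathcal Q(z)}{\prod_{0\le j<l}(m+jz)}$$
for an $E$-valued polynomial $\mathcal Q$ of degree at most $l$. The left side has norm at most $A$. Hence $\|\mathcal Q\|\le A(m+lz_0)^l$ on $[0,z_0]$, for any $z_0>0$.

At $z=-1$, every term with a repeated index vanishes, so
$$\mathcal Q(-1)=m(m-1)\cdots(m-l+1)\,\bar d_l(x).$$
Chebyshev's extremal inequality [27], applied to linear functionals of $\mathcal Q$, gives
$$\|\mathcal Q(-1)\|\le\cosh\big(l\operatorname{arccosh}(1+2/z_0)\big)\sup_{[0,z_0]}\|\mathcal Q\|\le e^{2l/\sqrt{z_0}}\sup_{[0,z_0]}\|\mathcal Q\|.$$
It follows that
$$\|\bar d_l\|\le A\Big(e^{2/\sqrt{z_0}}\,\frac{R+z_0}{R-1}\Big)^l .$$
Choose $z_0$ and then $R$ so that the bracket is at most $s^{-1/2}$. Set $D_0=F(\mu_*)$, $D_{Rl}=s^l\bar d_l$, and $D_m=0$ for all other $m$. Then (4) holds with $\gamma=\log(1/s)/(4R)$, which depends only on $\delta$. Every step is linear in $F$. ∎

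### B. Proof of Lemma 3

Let $G=(\Psi-\Psi(\mathbb EZ))^2$. Since $\mathcal P$ has diameter at most $2$, we have $\|D^2G\|\le6[\Psi]^2$ on $\mathcal P$. Differentiating (4) term by term shows that $DG(\nu)h=\langle g_\nu,h\rangle$, where $g_\nu(x)$ is bounded and continuous in $(\nu,x)$.

Let $Z_j=\mathbb E[Z\mid\xi_1,\dots,\xi_j]$. Taylor's formula on the segment from $Z_{j-1}$ to $Z_j$ gives
$$G(Z_j)\le G(Z_{j-1})+\langle g_{Z_{j-1}},Z_j-Z_{j-1}\rangle+3[\Psi]^2\|Z_j-Z_{j-1}\|^2 .$$
The linear term has mean zero. Also, $Z_j-Z_{j-1}=\mathbb E[Z-Z^{(j)}\mid\xi_1,\dots,\xi_j]$, so Jensen's inequality gives $\mathbb E\|Z_j-Z_{j-1}\|^2\le\mathbb E\|Z-Z^{(j)}\|^2$. Sum over $j$ and use $G(Z_0)=0$. ∎
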